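# Quasi-optimality constants for SVD-based truncation of antisymmetric tensors

Claude

*Autonomous unpublished manuscript*

*Key words:* tensor, antisymmetric, multilinear rank, singular value decomposition, quasi-optimality, Slater determinant.

*AMS subject classification.* 15A69, 15A75, 65F99

**Abstract.** The truncated higher-order SVD approximates a real antisymmetric tensor of order $d$ within a factor $\sqrt d$ of the best antisymmetric approximation of multilinear rank $r$. We ask how much of this factor survives antisymmetry, and we determine the worst case asymptotically for $d\to\infty$, uniformly in $r\ge d$. It grows like $0.564\ldots\,d^{1/4}$ for $r=d$, and it equals $\sqrt d$ for $d\ge3$, $r\ge 2d+1$. We then prove that discarding one singular vector at a time, and updating the SVD after each step, gives the factor $\sqrt{\max\{2,r-d+1\}}$. For every fixed $r-d$, this is the best order-independent bound for that method. In particular, a Slater determinant with at most $\sqrt2$ times the optimal error can be computed from $d$ leading singular vectors, for any order $d$.

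## 1 Introduction

A tensor $\mathcal A\in\mathbb R^{n\times\cdots\times n}$ of order $d\ge2$ is *antisymmetric* if exchanging any two indices reverses the sign of an entry. Such tensors arise as discretized wave functions of $d$ fermions. Begović Kovač and Kressner [2] studied their approximation in the form
$$
\mathcal S\times_1U\cdots\times_dU,\qquad U\in\mathbb R^{n\times r},\quad U^TU=I_r,
$$
with an antisymmetric core $\mathcal S$. We let $E_r(\mathcal A)$ denote the smallest *squared* Frobenius error of such an approximation.

Two facts from [2, Section 2] are our starting point. First, the attainable multilinear ranks for $d\ge3$ are $0$, $d$, and $d+2,\dots,n$. Consequently,
$$
E_{d-1}(\mathcal A)=\|\mathcal A\|^2,\qquad E_{d+1}(\mathcal A)=E_d(\mathcal A),\tag{1.1}
$$
and this also holds for $d=2$. Second, the truncated higher-order singular value decomposition (HOSVD) [5] preserves antisymmetry, and its output $\widehat{\mathcal A}$ satisfies
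$$
\|\mathcal A-\widehat{\mathcal A}\|^2\le d\,E_r(\mathcal A).\tag{1.2}
$$

The factor $d$ is inherited from unstructured tensors, where it cannot be lowered. Fahrbach and Ghadiri [6] showed this with a symmetric tensor and $r=2$. They also proved tightness for the sequentially truncated HOSVD [9] and for the higher-order orthogonal iteration. An antisymmetric tensor, however, needs $d$ basis vectors just to be nonzero, so that only
$$
c:=r-d
$$
of the $r$ vectors are spare. Is the loss of SVD-based truncation then governed by the order $d$, or by the excess $c$?

The answer depends on how the truncation is carried out.

- For the truncated HOSVD, the best factor in (1.2) is of order $\min\{d,\,c+\sqrt d\}$ as $d\to\infty$. Theorem 4.2 gives its precise asymptotics, uniformly in $c\ge0$. For fixed $c$ it is asymptotic to $0.319\ldots\sqrt d$.
- If the singular vectors are discarded one at a time, a procedure we call *deflation*, the factor is at most $\max\{2,c+1\}$ for all $d$ and $n$ (Theorem 3.2). For fixed $c$, this value is approached exponentially fast as $d\to\infty$.
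- For $r=d$, $\|\mathcal A\|=1$ and $E_d(\mathcal A)\le1/2$, the squared error of deflation is at most $1-\sqrt{1-2E_d(\mathcal A)}$. This is the best order-independent estimate for the method (Theorem 5.1).

Both identities in (1.1) enter the proof of the second result. The first starts an induction over the rank, and the second lowers the factor from $c+2$ to $c+1$.

In quantum chemistry, the left singular vectors are called natural orbitals. Estimates of the type (1.2) for $r=d$ appear in [8]. Giesbertz [7] showed that keeping the leading natural orbitals is optimal for two particles or when a single orbital is dropped, but rarely otherwise. Iterative methods for the best approximation are developed in [2, 10, 11]. Dropping one orbital repeatedly is an evident heuristic, related to sequential truncation [9] and to greedy vertex removal in graphs [1]. We claim novelty for its analysis, not for the procedure. We are not aware of an earlier improvement of (1.2) for antisymmetric tensors in terms of $r-d$.

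Section 2 collects properties of the singular values. Deflation is analyzed in Section 3 and the truncated HOSVD in Section 4. Section 5 treats the case $r=d$ and derives an initialization for the higher-order power method.

## 2 Singular values of antisymmetric tensors

For a matrix $X$ we abbreviate $X\cdot\mathcal A=\mathcal A\times_1X\cdots\times_dX$. We write
$$
u_1\wedge\cdots\wedge u_d=\frac1{\sqrt{d!}}\sum_{\pi\in S_d}\operatorname{sign}(\pi)\,u_{\pi(1)}\otimes\cdots\otimes u_{\pi(d)}
$$
and extend the wedge product bilinearly. If $e_1,\dots,e_n$ is an orthonormal basis, then the *Slater determinants* $e_J=e_{j_1}\wedge\cdots\wedge e_{j_d}$, with $J=\{j_1<\dots<j_d\}$, form an orthonormal basis of the antisymmetric tensors.

With the first matricization $\mathbf A_{(1)}$, we define
$$
G(\mathcal A)=d\,\mathbf A_{(1)}\mathbf A_{(1)}^T,\qquad \iota_u\mathcal A=\sqrt d\,\mathcal A\times_1u^T,
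$$
so that $v^TG(\mathcal A)w=\langle\iota_v\mathcal A,\iota_w\mathcal A\rangle$. Up to sign, $\iota_{e_j}$ deletes the factor $e_j$ from $e_J$ if $j\in J$. It gives zero otherwise. In particular, $G(\sum a_Je_J)$ is diagonal if any two of the occurring sets differ in at least two elements.

The eigenvectors of $G(\mathcal A)$ are the left singular vectors of $\mathbf A_{(1)}$, and its eigenvalues are denoted by $\lambda_1\ge\dots\ge\lambda_n$. The following facts are classical; see [3].

**Lemma 2.1.** *Let $\mathcal A$ be antisymmetric, $\|u\|=1$, and $\Pi=I-uu^T$. Then*

1. $\|\mathcal A\|^2-\|\Pi\cdot\mathcal A\|^2=\|\mathcal A-\Pi\cdot\mathcal A\|^2=u^TG(\mathcal A)u$;
2. $0\preceq G(\mathcal A)\preceq\|\mathcal A\|^2I$ *and* $\operatorname{tr}G(\mathcal A)=d\|\mathcal A\|^2$;
3. $\Pi G(\mathcal A)\Pi=G(\Pi\cdot\mathcal A)+G(\iota_u\mathcal A)$.

*Proof.* Expansion in an orthonormal basis containing $u$ gives the orthogonal decomposition $\mathcal A=\Pi\cdot\mathcal A+u\wedge\iota_u\mathcal A$. This proves 1 and the inequalities in 2. The trace is immediate from the definition. For $v\perp u$ we obtain the orthogonal decomposition $\iota_v\mathcal A=\iota_v(\Pi\cdot\mathcal A)-u\wedge\iota_v\iota_u\mathcal A$, which proves 3. ∎

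The upper bound in part 2 is the Pauli principle. For an unstructured tensor it holds only with an additional factor $d$.

A best approximation of rank at most $s\le n$ has the form $P\cdot\mathcal A$, with an orthogonal projector $P$ of rank $s$. We will use its first-order optimality condition in the following form.

**Lemma 2.2.** *Let $s<n$, let $\mathcal B=P\cdot\mathcal A$ be a best antisymmetric approximation of rank at most $s$, and set $\mathcal E=\mathcal A-\mathcal B$. Then*
$$
G(\mathcal A)=G(\mathcal B)+G(\mathcal E),\qquad \lambda_{s+1}\le E_s(\mathcal A),\qquad \sum_{j>s}\lambda_j\le d\,E_s(\mathcal A).
$$

*Proof.* For every $X\in\mathbb R^{n\times n}$, the tensor $(I+tX)\cdot\mathcal B$ is antisymmetric of rank at most $s$. Its derivative at $t=0$ is therefore orthogonal to $\mathcal E$, that is, $d\operatorname{tr}(X\mathbf B_{(1)}\mathbf E_{(1)}^T)=0$. Hence $\mathbf B_{(1)}\mathbf E_{(1)}^T=0$, which gives the first claim.

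As $G(\mathcal B)$ has rank at most $s$, Weyl's inequality bounds $\lambda_{s+j}$ by the $j$th largest eigenvalue of $G(\mathcal E)$. Now apply Lemma 2.1.2 to $\mathcal E$. ∎

The truncated HOSVD returns $(I-Q)\cdot\mathcal A$, where $Q$ projects onto eigenvectors for $\lambda_{r+1},\dots,\lambda_n$. In the eigenbasis, each discarded $a_J^2$ contributes to at least one of these eigenvalues. The squared error is thus at most $\sum_{j>r}\lambda_j$, and (1.2) follows.

## 3 Truncation by deflation

### 3.1 Algorithm and error bound

By Lemma 2.1.1, the best way to lower the dimension by one is to discard an eigenvector for $\lambda_n$. Algorithm 1 repeats this step.

> **Algorithm 1** (Deflation to multilinear rank $r$, $d\le r\le n$)
>
> Set $\mathcal S=\mathcal A$ and $U=I_n$.
> **for** $\ell=n,n-1,\dots,r+1$
> &emsp;Compute a unit eigenvector $u\in\mathbb R^\ell$ for the smallest eigenvalue of $G(\mathcal S)$.
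> &emsp;Let the columns of $V\in\mathbb R^{\ell\times(\ell-1)}$ be an orthonormal basis of $u^\perp$.
> &emsp;Set $\mathcal S\leftarrow V^T\cdot\mathcal S$ and $U\leftarrow UV$.
> **end for**
> Return $\widehat{\mathcal A}=U\cdot\mathcal S$.

All iterates are antisymmetric. The subspaces are nested, so the squared error is the sum of the discarded eigenvalues.

If $V$ is taken from a Householder reflector and $G(\mathcal S)$ is downdated by Lemma 2.1.3, a step costs $O(d\ell^d+\ell^3)$ operations. For $d\ge3$ and dense storage, the total is $O(n^{d+1})$, as for forming $G(\mathcal A)$ once.

The next lemma describes how one step affects the optimal errors. Either the step removes a substantial part of the optimal residual, or the rank of the comparison tensor can be lowered at little cost.

**Lemma 3.1.** *In the setting of Lemma 2.2, let $s\ge1$ and $\varepsilon=E_s(\mathcal A)$. Let $u$ be a unit eigenvector for $\lambda=\lambda_n$, and set*
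$$
p=u^TG(\mathcal B)u,\qquad g=u^TG(\mathcal E)u.
$$
*Regard $\mathcal A'=(I-uu^T)\cdot\mathcal A$ as a tensor on $u^\perp$. Then $\lambda=p+g\le\varepsilon$ and*
$$
\|G(\mathcal B)u\|^2\le p^2+g(\varepsilon-g),\tag{3.1}
$$
$$
E_s(\mathcal A')\le\varepsilon-g,\tag{3.2}
$$
$$
E_{s-1}(\mathcal A')\le\varepsilon+\frac gp(\varepsilon-\lambda)\quad\text{if }p>0.\tag{3.3}
$$

*Proof.* The relation $\lambda=p+g\le\varepsilon$ follows from Lemma 2.2. Let $\Pi=I-uu^T$. Since $u$ is an eigenvector of $G(\mathcal B)+G(\mathcal E)$, we have $\Pi G(\mathcal B)u=-\Pi G(\mathcal E)u$. Lemma 2.1.2 gives $G(\mathcal E)^2\preceq\varepsilon G(\mathcal E)$, and hence
$$
\|G(\mathcal B)u\|^2-p^2=\|G(\mathcal E)u\|^2-g^2\le\varepsilon g-g^2 .
$$
This is (3.1). The tensor $\Pi\cdot\mathcal B$ has rank at most $s$, and its squared distance from $\mathcal A'$ is $\|\Pi\cdot\mathcal E\|^2=\varepsilon-g$. This is (3.2).

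Now let $p>0$. Since $G(\mathcal B)=PG(\mathcal B)P$, we may set $w=Pu/\|Pu\|$. The projector $P^-=P-ww^T$ has rank $s-1$ and annihilates $u$. Therefore
$$
P^-\cdot\mathcal A'=P^-\cdot\mathcal A=(I-ww^T)\cdot\mathcal B,
$$
and Lemma 2.1.1 yields
$$
E_{s-1}(\mathcal A')\le\|\mathcal A'\|^2-\|P^-\cdot\mathcal A'\|^2=\varepsilon-\lambda+w^TG(\mathcal B)w .
$$
By the Cauchy–Schwarz inequality, $p\le\|Pu\|\,\|G(\mathcal B)u\|$. Together with (3.1), this gives
$$
w^TG(\mathcal B)w=\frac p{\|Pu\|^2}\le\frac{\|G(\mathcal B)u\|^2}p\le p+\frac gp(\varepsilon-g)=\lambda+\frac gp(\varepsilon-\lambda).
$$
Combining the last two displays proves (3.3). ∎

**Theorem 3.2.** *Let $\mathcal A$ be antisymmetric of order $d\ge2$, and let $d\le r\le n$. For any choice of eigenvectors, the output of Algorithm 1 satisfies*
$$
\|\mathcal A-\widehat{\mathcal A}\|^2\le\max\{2,\,s-d+1\}\,E_s(\mathcal A),\qquad d\le s\le r .
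$$
*It also satisfies* (1.2).

*Proof.* Let $D(\mathcal A)$ denote the squared error. Set $K_{d-1}=1$ and $K_s=\max\{2,s-d+1\}$ for $s\ge d$. We prove
$$
D(\mathcal A)\le K_sE_s(\mathcal A),\qquad d-1\le s\le r,
$$
by induction on $n$. For $n=r$ the error is zero.

Let $n>r$. By (1.1), the case $s=d-1$ is trivial and the case $s=d+1$ follows from $s=d$. In all remaining cases, $K:=K_s=K_{s-1}+1$. We apply Lemma 3.1 to the first step of the algorithm and use $D(\mathcal A)=\lambda+D(\mathcal A')$.

If $p\le(K-1)g$, then $\lambda\le Kg$. The induction hypothesis for rank $s$ and (3.2) give
$$
D(\mathcal A)\le\lambda+K(\varepsilon-g)\le K\varepsilon .
$$
If $p>(K-1)g$, then the induction hypothesis for rank $s-1$ and (3.3) give
$$
D(\mathcal A)\le\lambda+(K-1)\varepsilon+\frac{(K-1)g}p(\varepsilon-\lambda)\le K\varepsilon .
$$
This completes the induction.

Finally, Lemma 2.1.3 shows that a step does not increase any of the remaining ordered eigenvalues. Thus $D(\mathcal A)\le\sum_{j>r}\lambda_j$, and Lemma 2.2 gives (1.2). ∎

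### 3.2 Sharpness

We define $\kappa(d,r)$ as the smallest constant such that Algorithm 1 satisfies
$$
\|\mathcal A-\widehat{\mathcal A}\|^2\le\kappa(d,r)\,E_r(\mathcal A)
$$
for all $n\ge r$, all antisymmetric $\mathcal A$, and all choices of eigenvectors. The corresponding constant of the truncated HOSVD is denoted by $\eta(d,r)$.

Our first example adapts the mechanism of [6], in which one heavy term displaces many slightly lighter ones.

**Lemma 3.3.** *For $d\ge3$ and $c=r-d\ge2$, both $\kappa(d,r)$ and $\eta(d,r)$ are at least $\min\{d,c-1\}$. In particular, both equal $d$ for $r\ge2d+1$.*

*Proof.* Let $k=\min\{d-1,c-2\}$ and $\rho=r-k\ge d+2$. By [2, Theorem 2.2], there is an antisymmetric tensor $\mathcal S$ of order $d$ on $\mathbb R^\rho$ with multilinear rank $\rho$. Scale it so that $G(\mathcal S)\succ I$.

Because $\binom\rho{d-1}\ge\binom\rho2\ge\rho+k$, there are orthonormal antisymmetric tensors $\mathcal F_1,\dots,\mathcal F_k$ of order $d-1$ on $\mathbb R^\rho$ that are orthogonal to every $\iota_v\mathcal S$. With additional orthonormal vectors $f_a,z_j\perp\mathbb R^\rho$ and weights $0<\omega_1<\dots<\omega_k<1$, set
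$$
\mathcal A=\mathcal S+\sum_{a=1}^k\sqrt{\omega_a}\,f_a\wedge\mathcal F_a+z_1\wedge\cdots\wedge z_d .
$$
Here $n=r+d$, and dropping the last term shows $E_r(\mathcal A)\le1$.

The matrix $G(\mathcal A)$ is block diagonal. Its eigenvalues exceed $1$ on $\mathbb R^\rho$, equal $\omega_a$ on $f_a$, and equal $1$ on the $z_j$. This description persists as the $f_a$ are removed. Both methods discard $d>k$ directions. These include all $f_a$ and a direction in the span of the $z_j$, so the squared error is at least $1+\sum\omega_a$. Let all $\omega_a\to1$. ∎

The remaining lower bounds come from a single family. Let $2\le c\le d$ and $m=d-c$. Choose an orthonormal basis
$$
x_1,\dots,x_m,\quad y_1,\dots,y_m,\quad e_1,\dots,e_{c+2},\quad f_1,\dots,f_{c-2},\quad z_1,\dots,z_c
$$
of $\mathbb R^{2d+c}$. Let $x_i'=\cos\theta_i\,x_i+\sin\theta_i\,y_i$ with $0<\theta_i<\pi/2$, and let $e^H$ be the wedge product of the $e_j$ with $j\notin H$. For positive weights, define
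$$
\mathcal C=\sqrt\alpha\,e^{\{1,2\}}+\sqrt\beta\,e^{\{3,4\}}+\sum_{a=1}^{c-2}\sqrt{\omega_a}\,e^{\{1,3,a+4\}}\wedge f_a,
$$
$$
\mathcal A=x_1\wedge\cdots\wedge x_m\wedge\mathcal C+\sqrt\varepsilon\,x_1'\wedge\cdots\wedge x_m'\wedge z_1\wedge\cdots\wedge z_c.\tag{3.4}
$$
The first term has rank at most $d+c$, so $E_{d+c}(\mathcal A)\le\varepsilon$.

The second term contains at least two factors $z_j$ and the first contains none. Hence there are no cross terms in $G(\mathcal A)$, and with $\tau=\|\mathcal C\|^2$,
$$
G(\mathcal A)=G(\mathcal C)+\varepsilon\sum_jz_jz_j^T+\sum_i\big(\tau x_ix_i^T+\varepsilon x_i'x_i'^T\big).\tag{3.5}
$$
Any two terms of $\mathcal C$ differ in at least two factors, so $G(\mathcal C)$ is diagonal. Its entry is $\omega_a$ on $f_a$, at least $\beta$ on $e_1,e_2$, and at least $\alpha$ on the other $e_j$.

For $c\in\{0,1\}$ we use (3.4) with $m=d-2$, $\mathcal C=\sqrt\alpha\,e_3\wedge e_4$, and two vectors $z_1,z_2$. Then $n=2d$, $E_d(\mathcal A)\le\varepsilon$, and (3.5) remains valid.

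**Theorem 3.4.** *Let $d\ge2$, $0\le c\le d$, and $m=d-\max\{c,2\}$. Then*
$$
\max\{2,c+1\}-2^{1-m}\le\kappa(d,d+c)\le\max\{2,c+1\}.
$$

*Proof.* The upper bound is Theorem 3.2. For the lower bound, first let $c\ge2$. In (3.4), take $\alpha=\varepsilon=1$, distinct angles $\theta_i$, and
$$
\omega_1<\dots<\omega_{c-2}<\beta<1,\qquad \beta<1-\cos\theta_i\ \text{ for all } i.
$$
As long as $\tau\ge1$, the eigenvalues of the $i$th $2\times2$ block in (3.5) are at least $1-\cos\theta_i$.

Algorithm 1 therefore first discards $f_1,\dots,f_{c-2}$. It next discards a direction in $\operatorname{span}\{e_1,e_2\}$, which annihilates $e^{\{3,4\}}$. The remaining direction of that plane now has eigenvalue zero and is discarded as well. After these $c$ steps, two Slater determinants of equal norm are left.

Each of the final $m$ steps discards a direction $x_i-x_i'$. It replaces both $x_i$ and $x_i'$ by the same vector of length $\cos(\theta_i/2)$, so the two norms stay equal. The squared error is
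$$
2+\beta+\sum_a\omega_a-2\prod_i\cos^2(\theta_i/2).
$$
Letting $\theta_i\to\pi/2$ and $\omega_a,\beta\to1$ gives $c+1-2^{1-m}$.

For $c\le1$ and $\alpha=\varepsilon=1$, the algorithm begins with the same $m$ steps in the $2\times2$ blocks. These already produce a squared error tending to $2-2^{1-m}$. ∎

## 4 Truncated HOSVD

The truncated HOSVD has a second source of error. The residual can tilt each of the roughly $d$ dominant singular vectors by an angle of about $\varepsilon/2$, where $\varepsilon$ is the optimal squared relative error. These tilts accumulate to a loss of about $d\varepsilon^2/4$. The following lemma bounds the angles; its second part is the $\sin\theta$ argument of Davis and Kahan [4].

**Lemma 4.1.** *Let $\|\mathcal A\|=1$, $r=d+c<n$, $\varepsilon=E_r(\mathcal A)$, and $\tau=1-\varepsilon$. Let $\mathcal B=P\cdot\mathcal A$ be a best approximation and $(I-Q)\cdot\mathcal A$ the truncated HOSVD. Let $q_1\ge\dots\ge q_r$ be the eigenvalues of $PQP$ on the range of $P$, with orthonormal eigenvectors $v_j$, and set $p_j=v_j^TG(\mathcal B)v_j$. Then*

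1. $q_jp_j\le\varepsilon$;
2. $\displaystyle\sqrt{q_j}\le\frac\varepsilon{2\tau(1-c/j)-\varepsilon}$ *whenever the denominator is positive.*

*Proof.* By Lemma 2.2, $G(\mathcal B)\preceq G(\mathcal A)$, and $G(\mathcal A)$ has eigenvalues in $[0,\varepsilon]$ on the range of $Q$. The vector $v=Qv_j$ satisfies $Pv=q_jv_j$ and $\|v\|^2=q_j$. Hence
$$
q_j^2p_j=v^TG(\mathcal B)v\le\varepsilon q_j,
$$
which proves 1.

Let $\nu_1\le\dots\le\nu_r$ be the eigenvalues of $G(\mathcal B)$ on the range of $P$. By Lemma 2.1.2, they are at most $\tau$ and sum to $d\tau$. Therefore $j(\tau-\nu_j)\le c\tau$, that is, $\nu_j\ge\tau(1-c/j)$.

Let $P_j$ project onto eigenvectors for $\nu_j,\dots,\nu_r$. The min-max principle gives $\sqrt{q_j}\le\|QP_j\|_2$. With $\mathcal E=\mathcal A-\mathcal B$, we have
$$
QG(\mathcal B)P_j=\big(G(\mathcal A)-\tfrac\varepsilon2I\big)Q\,QP_j-Q\big(G(\mathcal E)-\tfrac\varepsilon2I\big)P_j .
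$$
The left-hand side has spectral norm at least $\nu_j\|QP_j\|_2$. The right-hand side has norm at most $\frac\varepsilon2\|QP_j\|_2+\frac\varepsilon2$, since $0\preceq G(\mathcal E)\preceq\varepsilon I$. This proves 2. ∎

With $a_+=\max\{a,0\}$, define
$$
\Gamma(y)=\sup_{t>0}\frac{1-(1-ty)_+\,e^{-t^2/4}}t,\qquad y\ge0 .
$$
For fixed $t$, the quotient is nondecreasing and $1$-Lipschitz in $y$, and it tends to $y$ as $t\to0$. Hence $\Gamma$ is continuous and
$$
\max\{y,\Gamma(0)\}\le\Gamma(y)\le y+\Gamma(0),\qquad\Gamma(0)=0.3190\ldots\tag{4.1}
$$
For $ty\ge1$ the quotient is at most $y$, so the supremum may be restricted to $ty<1$.

**Theorem 4.2.** *As $d\to\infty$, uniformly in $c\ge0$,*
$$
\eta(d,d+c)=(1+o(1))\,\min\Big\{d,\ \sqrt d\;\Gamma\big(c/\sqrt d\big)\Big\}.
$$

*Proof.* *Upper bound.* We have $\eta\le d$ by (1.2), and we use the notation of Lemma 4.1 for the other estimate. If $\varepsilon=0$, the truncation is exact. If $\varepsilon>4/\sqrt d$, the ratio of squared errors is at most $1/\varepsilon<\sqrt d\,\Gamma(0)$. We may therefore assume $0<\varepsilon\le4/\sqrt d$.

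Expand $\mathcal B=\sum_Jb_Jv_J$, so that $p_j=\sum_{J\ni j}b_J^2$. The vectors $(I-Q)v_j$ are mutually orthogonal, with squared norms $1-q_j$. Hence
$$
\|(I-Q)\cdot\mathcal B\|^2=\sum_Jb_J^2\prod_{j\in J}(1-q_j).\tag{4.2}
$$
Fix $\delta\in(0,1)$ and set $a=(1-\delta)^{-3}$ and $\ell=\min\{r,\lfloor c/\delta\rfloor\}$. The following estimates hold for all sufficiently large $d$, with a threshold that depends only on $\delta$.

By Lemma 4.1.1, the indices $j\le(1+\delta)c$ contribute at most $(1+\delta)c\varepsilon$ to $\sum_{j\le\ell}q_jp_j$. Each of the at most $c/\delta$ other indices contributes $O_\delta(\varepsilon^2)$, by Lemma 4.1.2. Thus
$$
\sum_{j\le\ell}q_jp_j\le ac\varepsilon .
$$
For $j>\ell$ we have $c/j<\delta$. Lemma 4.1.2 then gives $1-q_j\ge e^{-a\varepsilon^2/4}$.

Each $J$ has $d$ elements, and $\prod(1-q_j)\ge1-\sum q_j$. We conclude from (4.2) that
$$
\|(I-Q)\cdot\mathcal B\|^2\ge(\tau-ac\varepsilon)_+\,e^{-ad\varepsilon^2/4}.
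$$
Consequently,
$$
\begin{aligned}
\|\mathcal B-(I-Q)\cdot\mathcal B\|^2&\le1-(1-ac\varepsilon)_+e^{-ad\varepsilon^2/4}\\
&\le a\big(1-(1-c\varepsilon)_+e^{-d\varepsilon^2/4}\big)\le a\varepsilon\sqrt d\;\Gamma\big(c/\sqrt d\big).
\end{aligned}
$$
The first inequality uses monotonicity in $\tau\le1$. The second follows termwise from
$$
1-(1-\xi)_+e^{-\zeta}=\min\{\xi,1\}+(1-\xi)_+(1-e^{-\zeta}),
$$
and the third is the definition of $\Gamma$ with $t=\varepsilon\sqrt d$.

The residual $\mathcal A-\mathcal B$ adds at most $\sqrt\varepsilon$ to the norm of the truncation error. The ratio of squared errors is therefore at most
$$
\Big(1+\big(a\sqrt d\,\Gamma(c/\sqrt d)\big)^{1/2}\Big)^2 .
$$
Since $\sqrt d\,\Gamma(c/\sqrt d)\to\infty$ uniformly and $\delta$ is arbitrary, the upper bound follows.

*Lower bound.* It suffices to consider sequences along which $c/\sqrt d\to y\in[0,\infty]$. For $y=\infty$, the claim follows from (4.1) and Lemma 3.3.

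Let $y<\infty$, fix $t>0$ with $ty<1$, and set $\varepsilon=t/\sqrt d$. For $c\ge2$, use (3.4) with
$$
\theta_i=\pi/4,\qquad\omega_a=(1-1/d)\varepsilon,\qquad\alpha=\beta,\qquad\|\mathcal A\|=1 .
$$
Then $\alpha+\beta\to1-ty$, so $\alpha>\varepsilon$ for large $d$.

Each $2\times2$ block in (3.5) has one eigenvalue above $\varepsilon$ and one at most $\varepsilon/2$. Its leading eigenvector forms an angle $\varphi$ with $x_i$, where $\tan2\varphi=\varepsilon/(1-\varepsilon)$. The truncated HOSVD keeps these $m$ eigenvectors, all $e_j$, and $c-2$ directions in the $c$-dimensional span of the $z_j$. It therefore annihilates the second term of (3.4) and all terms containing an $f_a$. What remains has squared norm
$$
(\alpha+\beta)\cos^{2m}\varphi\longrightarrow(1-ty)e^{-t^2/4}.
$$
For $c\le1$, take $\alpha=1-\varepsilon$. At most one direction in $\operatorname{span}\{z_1,z_2\}$ is kept, and the same limit results with $y=0$.

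Since $E_r(\mathcal A)\le t/\sqrt d$, we obtain
$$
\liminf\frac{\eta(d,d+c)}{\sqrt d}\ge\frac{1-(1-ty)e^{-t^2/4}}t .
$$
Taking the supremum over $t$ completes the proof. ∎

**Remark 4.3.** For $r=d$, the worst-case ratio of the unsquared errors is thus asymptotic to $0.564\ldots\,d^{1/4}$. Lemma 4.1.2 and (4.2) also give a bound for every finite $d$. If $\|\mathcal A\|=1$ and $\varepsilon=E_d(\mathcal A)<2/3$, then
$$
\|\mathcal A-(I-Q)\cdot\mathcal A\|\le\sqrt\varepsilon+\frac{\sqrt d\,\varepsilon}{2-3\varepsilon}.
$$
At rank $d$, the truncated HOSVD is therefore nearly optimal when $d\varepsilon\ll1$.

## 5 Multilinear rank-$d$ approximation

### 5.1 A refined bound

For $r=d$, the approximation is a multiple of one Slater determinant. In this case the guarantee for deflation improves as the optimal error decreases, independently of $d$.

**Theorem 5.1.** *Let $\mathcal A$ be antisymmetric of order $d\ge2$, with $\|\mathcal A\|=1$ and $E_d(\mathcal A)\le\varepsilon\le1/2$. Then Algorithm 1 with $r=d$ returns $\widehat{\mathcal A}$ with*
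$$
\|\mathcal A-\widehat{\mathcal A}\|^2\le1-\sqrt{1-2\varepsilon}=\varepsilon+\tfrac12\varepsilon^2+O(\varepsilon^3).
$$
*For each $\varepsilon\in(0,1/2)$, the bound equals the supremum of the squared error over all $d$, $n$, and all such $\mathcal A$.*

*Proof.* For tensors of arbitrary norm, let
$$
\Phi(\mathcal A)=\|\mathcal A\|^2\big(\|\mathcal A\|^2-2E_d(\mathcal A)\big).
$$
We show that a step cannot decrease $\Phi$ when $\Phi>0$. Apply Lemma 3.1 with $s=d$, and write $\varepsilon_0=E_d(\mathcal A)$ and $\tau=\|\mathcal B\|^2$. Then $\Phi(\mathcal A)=\tau^2-\varepsilon_0^2$, so $\tau>\varepsilon_0$.

Because $G(\mathcal B)=\tau P$, inequality (3.1) becomes
$$
p(\tau-p)\le g(\varepsilon_0-g).\tag{5.1}
$$
This forces $p\le g$. Indeed, $p>g$ would give
$$
p(\tau-p)-g(\varepsilon_0-g)>p(\varepsilon_0-p)-g(\varepsilon_0-g)=(p-g)(\varepsilon_0-\lambda)\ge0 .
$$
Using $\|\mathcal A'\|^2=(\tau-p)+(\varepsilon_0-g)$ and (3.2), we find
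$$
\begin{aligned}
\Phi(\mathcal A')&\ge(\tau-p)^2-(\varepsilon_0-g)^2\\
&=\Phi(\mathcal A)+2\big[g(\varepsilon_0-g)-p(\tau-p)\big]+g^2-p^2\ \ge\ \Phi(\mathcal A).
\end{aligned}\tag{5.2}
$$
At termination $\Phi=\|\widehat{\mathcal A}\|^4$. Thus $\|\widehat{\mathcal A}\|^4\ge1-2\varepsilon$, which is trivial if $\varepsilon=1/2$. This proves the bound.

For sharpness, take (3.4) with $c=0$, $\alpha=1-\varepsilon$, and distinct angles in $[\theta,2\theta]$, where $0<\theta<\pi/4$. We claim that after $j\le m$ steps the tensor still consists of two Slater determinants. They have squared norms $\tau_j>\varepsilon_j$, and $j$ of the pairs $x_i,x_i'$ have merged into common factors.

Suppose this holds for some $j<m$. Each untouched block of (3.5) has its smaller eigenvalue between $\varepsilon_j(1-\cos\theta)$ and $\varepsilon_j\sin^22\theta$, and all other eigenvalues are at least $\varepsilon_j$. The next vector $u$ therefore lies in one of these blocks. The two squared norms decrease by
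$$
p=\tau_j\langle x_i,u\rangle^2,\qquad g=\varepsilon_j\langle x_i',u\rangle^2 .
$$
With $\Pi=I-uu^T$, the eigenvector equation reads
$$
\tau_j\langle x_i,u\rangle\Pi x_i=-\varepsilon_j\langle x_i',u\rangle\Pi x_i' .
$$
Taking norms gives $p(\tau_j-p)=g(\varepsilon_j-g)$. As before, $p\le g$, and the identity in (5.2) shows that $\tau_j^2-\varepsilon_j^2$ increases by exactly $g^2-p^2\ge0$. This proves the claim.

Since $g\le\sin^22\theta$ in every step and the values of $g$ sum to at most $1$,
$$
\tau_m^2-\varepsilon_m^2\le1-2\varepsilon+\sin^22\theta .
$$
The discarded eigenvalues also sum to at most $1$, so $m\varepsilon_m(1-\cos\theta)\le1$. Finally, $\|\widehat{\mathcal A}\|^2\le\tau_m+\varepsilon_m$. Let first $m\to\infty$ and then $\theta\to0$. ∎

### 5.2 Initialization

The higher-order power method is initialized in [2] by the truncated HOSVD or, for $d=4$, by an eigenvector of the square matricization. Theorem 5.1 leads to an initialization with an order-independent guarantee for every $d$. It is most convenient in a dual form, which is the rank-one case of sequential truncation [9] and needs $d$ steps instead of $n-d$.

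> **Algorithm 2** (Rank-$d$ approximation by successive contraction)
>
> Set $\mathcal T=\mathcal A\ne0$.
> **for** $\mu=1,\dots,d$
> &emsp;Compute a leading left singular vector $u_\mu$ of $\mathbf T_{(1)}$.
> &emsp;Set $\mathcal T\leftarrow\mathcal T\times_1u_\mu^T$, which lowers the order by one.
> **end for**
> Return $\widehat{\mathcal A}=\langle\mathcal A,u_1\wedge\cdots\wedge u_d\rangle\,u_1\wedge\cdots\wedge u_d$.

By antisymmetry, each contracted tensor is supported on the orthogonal complement of the vectors already chosen. The $u_\mu$ are therefore orthonormal.

**Corollary 5.2.** *Let $\mathcal A$ be antisymmetric of order $d\ge2$ with $\|\mathcal A\|=1$. Let $\widehat{\mathcal A}$ be the output of Algorithm 2, and set $b=\|\widehat{\mathcal A}\|^2$. Then*
$$
\|\mathcal A-\widehat{\mathcal A}\|^2\le2E_d(\mathcal A),\qquad b\le1-E_d(\mathcal A)\le\frac{1+b^2}2 .
$$

*Proof.* After bordering with zeros, we may assume $n\ge d+2$. The Hodge star $*$ maps $e_J$ to $\pm e_{\{1,\dots,n\}\setminus J}$. It is an isometry between antisymmetric tensors of orders $d$ and $n-d$, and it maps Slater determinants to Slater determinants. Hence $E_{n-d}(*\mathcal A)=E_d(\mathcal A)$.

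Expansion in a basis containing a unit vector $u$ shows that
$$
u^TG(*\mathcal A)u=\|\mathcal A\|^2-u^TG(\mathcal A)u .
$$
It also shows that $(I-uu^T)\cdot(*\mathcal A)$ is, up to sign, the Hodge star of $\iota_u\mathcal A$ within $u^\perp$.

Algorithm 2 therefore selects the same vectors as a run of Algorithm 1 on $*\mathcal A$ with target rank $n-d$, and the two outputs have the same norm. Theorem 3.2 gives the first claim. Theorem 5.1 gives $b^2\ge1-2E_d(\mathcal A)$, which is trivial if $E_d(\mathcal A)>1/2$. The remaining inequality is $E_d(\mathcal A)\le1-b$. ∎

The corollary encloses the optimal squared error in a computable interval of length $(1-b)^2/2$. Subsequent steps of the power method do not decrease $|\langle\mathcal A,u_1\wedge\cdots\wedge u_d\rangle|$. The error guarantee thus persists even if the iteration does not reach a global optimum.

## 6 Conclusions

For antisymmetric tensors of high order, the classical factor $\sqrt d$ is pessimistic whenever $r-d$ is small compared with $d$. The truncated HOSVD benefits only in part, since its worst-case factor grows at least like $d^{1/4}$. Deflation has a factor bounded in terms of $r-d$ alone, and this bound is $\sqrt2$ for $r=d$ and $r=d+1$. For $d\ge3$ and $r\ge2d+1$, both methods have exactly the worst-case factor $\sqrt d$.

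We have not determined the exact constants for finite $d$ in the range $d\le r\le2d$. Our lower bounds concern the two methods analyzed here and do not exclude better guarantees for other algorithms.
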